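# Safe Bayesian Optimization Beyond the Reachable Safe Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe Bayesian optimization maximizes an unknown function from noisy evaluations, none of which may violate an unknown constraint. Bottero et al. (2024) prove that their algorithm ISE-BO learns the optimum of a *reachable safe set* to precision $\varepsilon$. Their bound requires a finite domain, grows linearly with the number of safe parameters, and is exponential in $1/\varepsilon$. Polynomial rates are known for other algorithms, but they also refer to sets obtained by certifying individual parameters. We show that safe algorithms can go beyond such sets, and we prove convergence against the best safe algorithm for the instance at hand.

Our method, a randomized extension of ISE-BO, works on any compact domain and never violates the constraint with probability $1-\delta$. Let $\gamma_N$ be the maximum information gain, and ignore logarithmic factors. After $N$ evaluations the method is within $\gamma_N/\sqrt N$ of the reachable safe optimum. It is also within this distance of the value attained by *any* algorithm with $N/\gamma_N^2$ evaluations and violation probability $\delta/\gamma_N$, even one designed with knowledge of the instance. We prove that both factors, $\gamma_N^2$ and $\gamma_N$, are necessary.

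**Keywords:** Safe Bayesian Optimization, Safe Exploration, Gaussian Processes, Instance Optimality, Lower Bounds

## 1 Introduction

When a controller or a treatment is tuned by experiment, some parameters are too dangerous to try, and it is not known in advance which ones. Safe Bayesian optimization (BO) starts from a safe seed $x_0$ and models the objective and the constraint by a Gaussian process (GP). It asks that, with probability at least $1-\delta$, no evaluation is ever unsafe.

The usual way to meet this requirement is to evaluate a parameter only after a confidence bound has certified it. Convergence is then measured against the set $S_\varepsilon(x_0)$ that repeated certification at precision $\varepsilon$ can reach. The main theorem of Bottero et al. (2024) has this form. On a finite domain with $N_S$ safe parameters, ISE-BO certifies the best point of $S_\varepsilon(x_0)$ and learns its value within $(N_S+1)N_\varepsilon$ evaluations, where $N_\varepsilon$ is at least exponential in $1/\varepsilon$.

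The safety requirement, however, does not demand certification. It can happen that each parameter in a region is unsafe for some plausible constraint, while no plausible constraint makes more than a tiny fraction of the region unsafe. A random parameter from the region is then safe with high probability. A guarantee relative to $S_\varepsilon(x_0)$ therefore leaves open how an algorithm compares with other safe algorithms.

**Our contribution.** We improve both the rate and the benchmark of the theorem of Bottero et al.

- For their selection rule, with a common kernel for objective and constraint, we remove the finite domain and the factor $N_S$ and obtain a polynomial rate (Theorem 7).
- We show that the reachable safe optimum can lie a constant below a value that a safe algorithm attains quickly (Proposition 6).
- We introduce RISE-BO, which maximizes the acquisition function over *distributions* of small risk. Our main result (Theorem 8) is that it covers $S_\varepsilon(x_0)$ at a polynomial rate and also competes, on every instance, with every safe algorithm.
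- We show that its overheads in evaluations and in risk are optimal up to logarithms (Theorem 9).

### 1.1 Related work

Reachable safe sets were introduced with SafeOpt by Sui et al. (2015) and extended by Berkenkamp et al. (2016). Their bounds grow with the cardinality of the reachable set. Bottero et al. (2022, 2024) select parameters by their information about the safety of other parameters. Hübotter et al. (2024) treat safe BO as a case of transductive active learning.

The closest result on rates is that of Prajapat et al. (2024). They reduce the uncertainty on a growing safe set to $\varepsilon$ once $N\gtrsim\beta_N^2\gamma_N/\varepsilon^2$, where $\beta_N$ is the confidence multiplier. No discretization is needed, and the region connected to the seed with margin of order $\varepsilon$ is covered. We reuse their counting and connectedness arguments, and our rate for reachable sets has the same order as theirs. To our knowledge, the comparison with arbitrary safe algorithms and the corresponding lower bounds are new.

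Wang et al. (2022) give instance-dependent bounds for safe best-arm identification with linear or monotone responses. Sridharan and Yoo (2024) study safe sets that cannot be enlarged by certification. Pacchiano et al. (2021) use randomized policies to satisfy a constraint in expectation, whereas we require every realized evaluation to be safe. Comparison with an optimal algorithm is familiar in active learning (e.g., Price and Zhou, 2023).

Several of our tools are borrowed. Repeating evaluations to keep the number of distinct parameters small follows Calandriello et al. (2022). Our change of measure is of the kind used in bandit lower bounds (Kaufmann et al., 2016), in the Hölder form used by Mironov (2017). The first lower bound adapts the hypercube argument for adaptive linear measurements (Arias-Castro et al., 2013). The second uses random caps with small overlap, in the spirit of Erdős and Rogers (1962).

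## 2 Problem Statement and Preliminaries

The domain $\mathcal X$ is a compact metric space, possibly finite. We want to maximize an unknown $f:\mathcal X\to\mathbb R$ while evaluating only parameters with $s(x)\ge0$, where $s$ is also unknown. A seed $x_0$ with $s(x_0)\ge0$ is given. An evaluation at $x$ returns $f(x)+\nu^f$ and $s(x)+\nu^s$. Each noise variable is $R$-sub-Gaussian conditionally on everything that precedes it. All selection rules are taken to be measurable.

### 2.1 Probabilistic model

Write $h(x,0)=f(x)$ and $h(x,1)=s(x)$. Let $k\le1$ be a continuous kernel on $\mathcal X\times\{0,1\}$ under which $s(x_0)$ has positive prior variance. With $\|\cdot\|_k$ the RKHS norm, we assume that $h$ belongs to
$$\mathcal H=\{g:\ \|g\|_k\le B,\ g(x_0,1)\ge0\}.$$
For $g\in\mathcal H$ we write $s_g=g(\cdot,1)$.

The model is a zero-mean GP with kernel $k$ and noise variance $\lambda>0$. Its posterior mean and standard deviation after $n$ evaluations are $\mu_n$ and $\sigma_n$, with superscripts $f$ and $s$ for the two outputs. We put $\bar\sigma_n=\max\{\sigma_n^f,\sigma_n^s\}$.

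The maximum information gain is $\gamma_n=\sup\frac12\ln\det(I+\lambda^{-1}\mathbf K)$, where $\mathbf K$ ranges over the kernel matrices of the $2n$ outputs of $n$ evaluations. A kernel of rank $d$ has $\gamma_n\le\frac d2\ln(1+2n/\lambda)$.

### 2.2 Safe set

Fix $\delta\in(0,1)$ and a non-decreasing sequence
$$\beta_n\ge B+R\sqrt{2\big(\gamma_n+\ln(2/\delta)\big)/\lambda}.\tag{1}$$
The plausible functions and the safe set are
$$\mathcal C_n=\{g\in\mathcal H:\ |g-\mu_i|\le\beta_i\sigma_i\text{ everywhere, for all }i\le n\},$$
$$S_0=\{x_0\},\qquad S_n=S_{n-1}\cup\{x:\ \mu_n^s(x)-\beta_n\sigma_n^s(x)\ge0\}.$$
Every point of $S_n$ is safe for every $g\in\mathcal C_n$.

**Lemma 1** (Abbasi-Yadkori, 2012). *For any selection rule, the event $E=\{h\in\mathcal C_n\text{ for all }n\}$ has probability at least $1-\delta/2$.*

*Proof.* See Appendix A. ∎

### 2.3 Reachable safe set and safe optimum

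We use the benchmark of Bottero et al. (2024). Call a finite data set *well behaved* if the confidence band for $s$ contains $s$ after each of its initial segments.

**Definition 2** (Reachable safe set). For $A\subseteq\mathcal X$, consider all well-behaved data sets $\mathcal D$ with $\beta_{|\mathcal D|}\sigma^s_{\mathcal D}\le\varepsilon$ on $A$. Let $\mathcal R_\varepsilon(A)$ be the intersection of their safe sets. Then
$$S_\varepsilon(x_0)=\bigcup_{j\ge0}\mathcal R_\varepsilon^j(\{x_0\}),\qquad f^*_\varepsilon=\sup_{S_\varepsilon(x_0)}f.$$

To include the benchmark of Prajapat et al. (2024), let $Q_\varepsilon$ be the connected component of $\{s>2\varepsilon\}$ that contains $x_0$. It is empty if $s(x_0)\le2\varepsilon$.

### 2.4 The ISE-BO selection rule

The main theorem of Bottero et al. concerns the rule that maximizes
$$\alpha_n^{\text{ISE-BO}}(x)=\max\left\{\alpha_n^{\rm ISE}(x),\ \frac{\sigma_n^f(x)^2}{(\phi-\mu_n^f(x))^2}\right\}\tag{2}$$
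over $S_n$. The second term is their surrogate for max-value entropy search (Wang and Jegelka, 2017), with a parameter $\phi$ above the posterior mean. The first term approximates the largest information that an evaluation at $x$ gives about the sign of $s(z)$, over $z\in\mathcal X$. We only need the bound proved in their Appendix A:
$$\alpha_n^{\rm ISE}(x)\le\ln(2)\,\sigma_n^s(x)^2/\lambda.\tag{3}$$

## 3 Safe Optimization Algorithm

### 3.1 Safe exploration

We replace the safe set by a set of safe distributions.

**Definition 3** (Risk and accessibility). The *risk* of a probability measure $\pi$ on $\mathcal X$ after $n$ evaluations is
$$\operatorname{risk}_n(\pi)=\sup_{g\in\mathcal C_n}\pi\{x:\ s_g(x)<0\}.$$
A Borel set $A$ is *$(n,r)$-accessible* if some $\pi$ with $\pi(A)=1$ has risk at most $r$. For a bounded Borel function $a$, let
$$\operatorname{val}_{n,r}(a)=\sup\big\{u:\ \{a\ge u\}\text{ is }(n,r)\text{-accessible}\big\}.$$

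Point masses on $S_n$ have risk zero, so $\operatorname{val}_{n,r}(a)\ge\sup_{S_n}a$. Our analysis applies to any acquisition function comparable with the posterior variance.

**Definition 4** (Regular acquisition). Let $\Lambda_n\ge1$ be non-decreasing. Borel functions $\alpha_n$ are *$\Lambda$-regular* if, whenever $\mathcal C_n\neq\emptyset$, there is $c_n>0$ with
$$\bar\sigma_n^2/\Lambda_n\le c_n\alpha_n\le\bar\sigma_n^2\quad\text{on }\mathcal X.$$

For every kernel, $\alpha_n=\bar\sigma_n^2$ is regular with $\Lambda_n=1$. It ranks parameters by the information that an observation gives about the less well known of $f(x)$ and $s(x)$.

The acquisition (2) is regular when $f$ and $s$ have independent priors with a common kernel, so that $\sigma_n^f=\sigma_n^s$, and $\phi>2\beta_n$. Indeed, $\mathcal C_n\ne\emptyset$ implies $|\mu_n^f|\le B+\beta_n\le2\beta_n$. By (3), any
$$\Lambda_n\ge(\phi+2\beta_n)^2\max\{\lambda^{-1},(\phi-2\beta_n)^{-2}\}$$
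is then admissible. The choice $\phi=4\beta_n$ gives $\Lambda_n=\max\{9,36\beta_n^2/\lambda\}$.

Each new draw uses up part of the risk budget, but repeating an evaluation does not. We therefore repeat each exploratory parameter until it has yielded at least half a bit of information. This limits the number of draws to $O(\gamma_N)$.

### 3.2 Optimization

Candidates for the optimum are drawn in the same way, using the lower confidence bound $\underline f_n=\mu_n^f-\beta_n\sigma_n^f$ in place of $\alpha_n$.

> **Algorithm 1: Randomized ISE-BO (RISE-BO).** The inputs are the GP model, $B$, $R$, $x_0$, $\delta$ and a regular acquisition.
>
> For $j=1,2,\dots$, let $n$ be the number of evaluations so far and let $r_j=\delta/(8j\ln^2(ej))$.
>
> 1. Draw $z_j$ from a distribution of risk at most $r_j$ on $\{\alpha_n\ge\frac12\operatorname{val}_{n,r_j}(\alpha_n)\}$.
> 2. Put $u_j=\operatorname{val}_{n,r_j}(\underline f_n)-\beta_n\bar\sigma_n(z_j)$. Draw $z_j'$ from a distribution of risk at most $r_j$ on $\{\underline f_n\ge u_j\}$.
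> 3. Evaluate $z_j'$ once. Then evaluate $z_j$ exactly $\ell_j=\lceil\lambda/\bar\sigma_n^2(z_j)\rceil$ times.
>
> After $N$ evaluations, the recommendation $\hat x_N$ is the evaluated candidate $z'_j$ with the largest $u_j$. If $\mathcal C_n$ is empty at the start of a step, evaluate only $x_0$ from then on.

The steps are well defined. We have $\operatorname{val}_{n,r_j}(\alpha_n)\ge\alpha_n(x_0)>0$, and hence $\bar\sigma_n(z_j)>0$. Both thresholds therefore lie strictly below the corresponding suprema. The algorithm needs neither a horizon nor a target precision.

## 4 Theoretical Results

We first define the new benchmark, then state the convergence results and the lower bounds. The proofs are in Appendix A.

### 4.1 Definition of the attainable optimum

A *policy of length $m$* chooses $x_1,\dots,x_m$ sequentially, using past observations and internal randomness. Let $\mathbb P_g$ be its law when the true function is $g$ and the noise is i.i.d. $\mathcal N(0,R^2)$. The policy is *$\rho$-safe* if
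$$\mathbb P_g\big(s_g(x_t)<0\text{ for some }t\le m\big)\le\rho\qquad\text{for all }g\in\mathcal H.$$

**Definition 5** (Attainable optimum).
$$V_{m,\rho}(h)=\sup\Big\{v:\ \text{some }\rho\text{-safe policy of length }m\text{ has }\ \mathbb P_h\big(\max_{t\le m}f(x_t)\ge v\big)\ge\tfrac12\Big\}.$$

The policy in this definition is chosen after $h$. It may know where the optimum lies and which route leads there. It need not use a GP or confidence bounds. Its only obligation is to be safe on all of $\mathcal H$.

The attainable optimum can exceed the reachable one even for the linear kernel.

**Proposition 6.** *For each $d\ge2$ there is an instance in $\mathbb R^{d+1}$ with independent linear kernels, $B=\sqrt2$, standard Gaussian noise, $R=\lambda=1$ and equality in (1), such that:*

1. *$S_\varepsilon(x_0)=\{x_0\}$ for every $\varepsilon>0$. With probability at least $1-\delta$, any algorithm confined to $S_n$, including ISE-BO, stays at $x_0$ forever.*
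2. *$V_{m,\rho}(h)=\max_{\mathcal X}f>f(x_0)+\frac17$ whenever $e^{-d/64}\le\rho<1$ and $m\ge1+128\ln(1/\rho)$.*

### 4.2 Convergence results

We begin with the deterministic rule, for which only the rate can be improved in this way.

**Theorem 7.** *Let $x_{n+1}$ maximize a $\Lambda$-regular acquisition over $S_n$, for example (2) with a common kernel. On the event $E$, if $N\geq1$ and*
$$N\ge2(1+\lambda)\Lambda_N\beta_N^2\gamma_N/\varepsilon^2,$$
*then $S_\varepsilon(x_0)\cup Q_\varepsilon\subseteq S_N$, and $\beta_N\bar\sigma_N\le\varepsilon$ on $S_\varepsilon(x_0)\cup Q_\varepsilon$.*

For the main result, let $J_N=3\gamma_N+1$ and define
$$\varepsilon_N=\beta_N\sqrt{\frac{6\lambda\Lambda_NJ_N}{N}},\qquad\rho_N=\frac{\delta}{160\,J_N\ln^2(eJ_N)},\qquad m_N=\left\lceil\frac{R^2}{8\varepsilon_N^2\ln(e/\rho_N)}\right\rceil.\tag{4}$$
Let $K_N=\{x:\beta_N\bar\sigma_N(x)\le\varepsilon_N\}$ be the region where both functions have been learned to precision $\varepsilon_N$.

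**Theorem 8.** *For every $h\in\mathcal H$, with probability at least $1-\delta$, RISE-BO never evaluates an unsafe parameter, and the following hold for all $N$ with $N\ge4J_N$.*

*(a) For every $\varepsilon\ge\varepsilon_N$, we have $S_\varepsilon(x_0)\cup Q_\varepsilon\subseteq S_N\cap K_N$.*

*(b) Every $\rho_N$-safe policy of length $m_N$, run independently on $h$, stays inside $K_N$ with probability at least $3/4$.*

*(c) The recommendation satisfies*
$$f(\hat x_N)\ \ge\ \max\big\{f^*_{\varepsilon_N},\ V_{m_N,\rho_N}(h)\big\}-3\varepsilon_N.$$

Safe sets grow and posterior variances shrink, so the certification and the variance bound in (a) persist after time $N$. Part (a) thus gives the conclusion of the theorem of Bottero et al. as soon as $\varepsilon_N\le\varepsilon$, with no dependence on the size of the domain.

Take $\alpha_n=\bar\sigma_n^2$, $\lambda=R^2$ and equality in (1). Suppress constants depending on $B$ and $R$, and logarithms of $N$ and $1/\delta$. For $\gamma_N\ge1$, (4) becomes
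$$\varepsilon_N=\tilde O\big(\gamma_N/\sqrt N\big),\qquad m_N=\tilde\Omega\big(N/\gamma_N^2\big),\qquad\rho_N=\tilde\Omega\big(\delta/\gamma_N\big).\tag{5}$$

For squared exponential kernels on $[0,1]^d$, we have $\gamma_N=O(\ln^{d+1}N)$ (Srinivas et al., 2010). Both overheads are then polylogarithmic, on every instance.

On the instance of Proposition 6, we have $\gamma_N=O(d\ln N)$, and $f$ takes only two values. For fixed $\delta$ and large $d$, part (c) shows that RISE-BO finds a global maximizer within $\tilde O(d^2)$ evaluations, while ISE-BO never leaves the seed.

### 4.3 Lower bounds

Say that a policy *matches* $(m,\rho)$ if, for every $h\in\mathcal H$, it evaluates with $\mathbb P_h$-probability at least $1/2$ a parameter with $f(x)>V_{m,\rho}(h)-\frac12$. By (5), for kernels of rank $O(d)$, RISE-BO matches $(m,\rho)$ with $\tilde O(d^2)\,m$ evaluations and risk $\tilde O(d)\,\rho$, provided that this risk is at most $1/2$. Neither factor can be improved beyond logarithms.

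**Theorem 9.** *Let $B=\sqrt2$. There are absolute constants $c,C>0$ for which the following statements hold, with finite domains and independent priors for $f$ and $s$.*

*(i) Let $d\ge1$, $\rho\le1/4$ and $m\ge C(1+R^2)\ln(2/\rho)$. There is a kernel of rank at most $d+2$ for which every $\frac18$-safe policy that matches $(m,\rho)$ has length*
$$N\ge c\,d^2m/\ln(2/\rho).$$

*(ii) Let $d\ge C$. There are $\rho\in[d^{-5},d^{-3}]$ and $m\le C(1+R^2)d^9$ with the following property. For every $N$ there is a kernel of rank at most $2d$ for which every $\delta$-safe policy of length $N$ that matches $(m,\rho)$ has*
$$\delta\ge c\,\rho\,d/\ln^2d.$$

Part (i) holds even if the policy may take a constant risk, and part (ii) holds for every evaluation budget. Neither overhead can therefore be traded for the other in a guarantee that covers all kernels.

## 5 Discussion and Limitations

The safety statement in Theorem 8 has the usual form: for each fixed $h$, the probability of any violation is at most $\delta$. This probability now includes the draws of the algorithm. An application that requires a certificate for each individual parameter should use Theorem 7.

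Our guarantee concerns evaluations, and we do not give an efficient implementation. On a finite domain, accessibility is a linear feasibility problem with one constraint for each sign pattern in $\mathcal C_n$, and there may be exponentially many. One can restrict the algorithm to any family of distributions with valid risk bounds that includes the point masses on $S_n$. The proofs of safety, of part (a) and of the comparison with $f^*_{\varepsilon_N}$ are then unchanged. The comparison with all safe policies uses the full family.

The lower bounds use particular finite-rank kernels, so smaller overheads may be possible for a given kernel. As in the earlier bounds based on (1), convergence requires $\beta_N^2\gamma_N=o(N)$. The optimal overheads are obtained with $\alpha_n=\bar\sigma_n^2$. With the acquisition (2), our bound on evaluations has the additional factor $\Lambda_N$.

## 6 Conclusions

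We have strengthened the convergence theorem of ISE-BO to a polynomial bound on general domains and replaced its benchmark by the best value that any safe algorithm can attain. Maximizing the acquisition over distributions of small risk is enough to compete with this benchmark. The cost is a factor $\gamma_N^2$ in evaluations and a factor $\gamma_N$ in risk, and both are optimal up to logarithms.

## References

- Y. Abbasi-Yadkori. *Online Learning for Linearly Parametrized Control Problems*. PhD thesis, University of Alberta, 2012.
- E. Arias-Castro, E. Candès, M. Davenport. On the fundamental limits of adaptive sensing. *IEEE Trans. Inf. Theory*, 2013.
- K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
- F. Berkenkamp, A. Krause, A. Schoellig. Bayesian optimization with safety constraints: safe and automatic parameter tuning in robotics. arXiv:1602.04450, 2016.
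- A. Bottero, C. Luis, J. Vinogradska, F. Berkenkamp, J. Peters. Information-theoretic safe exploration with Gaussian processes. *NeurIPS*, 2022.
- A. Bottero, C. Luis, J. Vinogradska, F. Berkenkamp, J. Peters. Information-theoretic safe Bayesian optimization. arXiv:2402.15347, 2024.
- D. Calandriello, L. Carratino, A. Lazaric, M. Valko, L. Rosasco. Scaling Gaussian process optimization by evaluating a few unique candidates multiple times. *ICML*, 2022.
- P. Erdős, C. A. Rogers. Covering space with convex bodies. *Acta Arithmetica*, 1962.
- J. Hübotter, B. Sukhija, L. Treven, Y. As, A. Krause. Transductive active learning: theory and applications. *NeurIPS*, 2024.
- E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.
- I. Mironov. Rényi differential privacy. *CSF*, 2017.
- A. Pacchiano, M. Ghavamzadeh, P. Bartlett, H. Jiang. Stochastic bandits with linear constraints. *AISTATS*, 2021.
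- M. Prajapat, J. Köhler, M. Turchetta, A. Krause, M. Zeilinger. Safe guaranteed exploration for non-linear systems. arXiv:2402.06562, 2024.
- E. Price, Y. Zhou. A competitive algorithm for agnostic active learning. *NeurIPS*, 2023.
- K. Sridharan, S. W. W. Yoo. Online learning with unknown constraints. arXiv:2403.04033, 2024.
- N. Srinivas, A. Krause, S. Kakade, M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*, 2010.
- Y. Sui, A. Gotovos, J. Burdick, A. Krause. Safe exploration for optimization with Gaussian processes. *ICML*, 2015.
- Z. Wang, S. Jegelka. Max-value entropy search for efficient Bayesian optimization. *ICML*, 2017.
- Z. Wang, A. Wagenmaker, K. Jamieson. Best arm identification with safety constraints. *AISTATS*, 2022.
- J. Whitehouse, Z. S. Wu, A. Ramdas. On the sublinear regret of GP-UCB. *NeurIPS*, 2023.

## Appendix A. Proofs

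### A.1 Confidence bounds and reachable sets

**Proof of Lemma 1.** Let $\varphi_i$ and $\nu_i$ be the RKHS features and the noise variables of the scalar observations so far. Put $W=\lambda I+\sum_i\varphi_i\otimes\varphi_i$. The self-normalized inequality (Abbasi-Yadkori, 2012; Whitehouse et al., 2023, Theorem 1) states that, with probability at least $1-\delta/2$ and at all times,
$$\Big\|W^{-1/2}\sum_i\nu_i\varphi_i\Big\|\le R\sqrt{2\ln(2/\delta)+\ln\det(I+\lambda^{-1}\mathbf K)}.$$
We have $h-\mu_n=W^{-1}(\lambda h-\sum_i\nu_i\varphi_i)$ and $\sigma_n(p)=\sqrt\lambda\,\|W^{-1/2}k(p,\cdot)\|$. By Cauchy–Schwarz,
$$|h-\mu_n|\le\Big(B+\lambda^{-1/2}\Big\|W^{-1/2}\sum_i\nu_i\varphi_i\Big\|\Big)\sigma_n.\tag{6}$$
The claim follows from (1). ∎

The first half of the next lemma is due to Bottero et al. (2024). The second half is the argument of Prajapat et al. (2024).

**Lemma 10.** *On $E$, if $\beta_n\sigma_n^s\le\varepsilon$ on $S_n$, then $S_\varepsilon(x_0)\cup Q_\varepsilon\subseteq S_n$.*

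*Proof.* For $A\subseteq S_n$, the actual data set is one of those in the definition of $\mathcal R_\varepsilon(A)$. Hence $\mathcal R_\varepsilon(A)\subseteq S_n$, and induction gives $S_\varepsilon(x_0)\subseteq S_n$.

Suppose that $Q_\varepsilon\ne\emptyset$. The continuous function $\underline s_n=\mu_n^s-\beta_n\sigma_n^s$ satisfies $\underline s_n\ge s-2\varepsilon>0$ on $Q_\varepsilon\cap S_n$. This set contains $x_0$, and $\underline s_0\le0$, so $n\ge1$. Therefore
$$Q_\varepsilon\cap S_n=Q_\varepsilon\cap\{\underline s_n>0\}=Q_\varepsilon\cap\{\underline s_n\ge0\}.$$
This set is nonempty, open and closed in $Q_\varepsilon$, so it equals $Q_\varepsilon$. ∎

We also use the chain rule for information gain. Split at most $N$ evaluations into consecutive blocks, and let $\mathbf K_b$ be the posterior covariance matrix of block $b$ at its start. Taking Schur complements gives
$$\sum_b\tfrac12\ln\det(I+\lambda^{-1}\mathbf K_b)\le\gamma_N.\tag{7}$$
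If a block starts at time $n$ and contains $\ell$ evaluations at $x$, then $\mathbf K_b$ has an eigenvalue of at least $\ell\bar\sigma_n^2(x)$. Its term in (7) is thus at least $\frac12\ln(1+\ell\bar\sigma_n^2(x)/\lambda)$.

**Proof of Theorem 7.** Apply (7) with single evaluations as blocks, and use $\ln(1+a/\lambda)\ge a/(1+\lambda)$ for $a\in[0,1]$. Some $n<N$ then has $\bar\sigma_n^2(x_{n+1})\le2(1+\lambda)\gamma_N/N$. For every $x\in S_n$,
$$\bar\sigma_n^2(x)\le\Lambda_nc_n\alpha_n(x)\le\Lambda_nc_n\alpha_n(x_{n+1})\le\Lambda_N\bar\sigma_n^2(x_{n+1})\le\varepsilon^2/\beta_N^2.$$
Now apply Lemma 10, together with $S_n\subseteq S_N$ and $\bar\sigma_N\le\bar\sigma_n$. ∎

### A.2 Proof of the main theorem

The key step turns an arbitrary safe policy into a single distribution of small risk. While the policy stays where we already know $h$ well, it can hardly distinguish the functions in $\mathcal C_n$. Its first step out of that region must therefore be nearly safe for each of them.

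**Lemma 11** (First entry). *Fix a history of $n$ evaluations with $h\in\mathcal C_n$, and a Borel set $G$ outside which $\beta_n\bar\sigma_n\le\varepsilon$. Consider a $\rho$-safe policy of length $m$, where $\rho\in(0,1)$ and*
$$8(m-1)\varepsilon^2\ln(e/\rho)\le R^2.$$
*Let $T$ be the first time at which the policy selects a point of $G$, and put $P(A)=\mathbb P_h(T\le m,\ x_T\in A)$. Then every Borel set $A$ with $P(A)\ge1/4$ is $(n,20\rho)$-accessible.*

*Proof.* Fix $g\in\mathcal C_n$ and let $q=\ln(e/\rho)>1$. Stop the policy when it has selected $x_{\min\{T,m\}}$, before it sees the result. The event $F=\{T\le m,\ s_g(x_T)<0\}$ is determined by the stopped run. Since $g\in\mathcal H$, we have $\mathbb P_g(F)\le\rho$.

Define $\Delta_t=(h(x_t,\cdot)-g(x_t,\cdot))/R\in\mathbb R^2$ for $t<\min\{T,m\}$, and $\Delta_t=0$ otherwise. Outside $G$, the functions $g$ and $h$ differ by at most $2\varepsilon$ in each output. Hence
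$$\sum_t|\Delta_t|^2\le8(m-1)\varepsilon^2/R^2\le1/q.$$

On the stopped run, the density of $\mathbb P_h$ with respect to $\mathbb P_g$ is
$$Z=\exp\sum_t\big(\langle\Delta_t,\xi_t\rangle-\tfrac12|\Delta_t|^2\big),$$
where the $\xi_t$ are the standardized noise vectors under $\mathbb P_g$. Each $\Delta_t$ is determined before $\xi_t$ is drawn. Thus $\exp\sum_t(q\langle\Delta_t,\xi_t\rangle-\frac{q^2}2|\Delta_t|^2)$ has mean one under $\mathbb P_g$, which gives $\mathbb E_gZ^q\le e^{(q-1)/2}$. By Hölder's inequality and $\rho^{-1/q}\le e$,
$$P\{s_g<0\}=\mathbb E_g[Z\mathbf 1_F]\le e^{1/2}\rho^{1-1/q}\le e^{3/2}\rho\le5\rho.$$

The measure $P$ does not depend on $g$. Therefore $\pi=P(\cdot\cap A)/P(A)$ has risk at most $20\rho$. ∎

**Proof of Theorem 8.**

*Safety.* Given any past with $h\in\mathcal C_n$, each of the two draws of step $j$ is unsafe with probability at most $r_j$. Moreover,
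$$\sum_{j\ge1}\frac1{j\ln^2(ej)}\le1+\int_1^\infty\frac{dx}{x(1+\ln x)^2}=2.$$
The probability that $E$ holds and some draw is unsafe is thus at most $2\sum_jr_j\le\delta/2$. By Lemma 1, with probability at least $1-\delta$ the event $E$ holds and all evaluations are safe. We work on this event from now on.

*A step at which no uncertain set is accessible.* Each completed step contributes at least $\frac12\ln2$ to (7). At most $2\gamma_N/\ln2+1\le J_N$ steps therefore begin during the first $N$ evaluations. Their lengths $\ell_j+1$ sum to at least $N$. So one of them, with index $j\le J_N$ and starting time $n<N$, has $\ell_j+1\ge N/J_N$. Since $N\ge4J_N$,
$$\frac{\lambda}{\bar\sigma_n^2(z_j)}>\ell_j-1\ge\frac N{2J_N},\qquad\text{and so}\qquad3\Lambda_N\beta_N^2\bar\sigma_n^2(z_j)\le\varepsilon_N^2.\tag{8}$$

Fix this step, and let "accessible" mean $(n,r_j)$-accessible. By the choice of $z_j$ and regularity,
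$$c_n\operatorname{val}_{n,r_j}(\alpha_n)\le2c_n\alpha_n(z_j)\le2\bar\sigma_n^2(z_j).$$
Let $U=\{x:\beta_N\bar\sigma_n(x)>\varepsilon_N\}$. On $U$, regularity and (8) give $c_n\alpha_n\ge3\bar\sigma_n^2(z_j)$. Hence $U$ *is not accessible*. Note also that $\mathcal X\setminus U\subseteq K_N$ and $r_j\ge20\rho_N$.

*Part (a).* Every Borel set that meets $S_n$ is accessible, so $S_n\cap U=\emptyset$. Lemma 10 applies for each $\varepsilon\ge\varepsilon_N$, and $S_n\subseteq S_N\cap K_N$.

*Part (b).* By (4), Lemma 11 applies with $(m,\rho,\varepsilon)=(m_N,\rho_N,\varepsilon_N)$ and any Borel set $G\supseteq U$. Take $G=U$. Since $U$ is not accessible, the policy enters $U$ with probability $P(U)<1/4$.

*Part (c).* Suppose that some $\rho_N$-safe policy of length $m_N$ reaches $\{f\ge v\}$ with probability at least $1/2$. Apply Lemma 11 with $G=U\cup\{f\ge v\}$. Then $P(G)\ge1/2$, and $P(U)<1/4$ because $U$ is not accessible. Hence $A=\{f\ge v\}\setminus U$ has $P(A)\ge1/4$ and is accessible.

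Outside $U$ we have $\underline f_n\ge f-2\varepsilon_N$. It follows that $\operatorname{val}_{n,r_j}(\underline f_n)\ge v-2\varepsilon_N$. The same inequality holds with $v=f(x)$ for each $x\in S_n$, because $\{x\}$ is accessible and $x\notin U$. Take suprema, and use $\beta_n\bar\sigma_n(z_j)\le\varepsilon_N$ from (8). This gives
$$u_j\ge\max\{f^*_{\varepsilon_N},V_{m_N,\rho_N}(h)\}-3\varepsilon_N.$$
The candidate $z_j'$ is evaluated at time $n+1\le N$, and on $E$ every candidate satisfies $f(z_i')\ge u_i$. Therefore $f(\hat x_N)\ge u_j$. ∎

### A.3 The separation and the lower bounds

We use two standard tail bounds. The mean of $n_0$ independent $\mathcal N(0,R^2)$ variables exceeds $a\geq0$ with probability at most $e^{-n_0a^2/(2R^2)}$. If $v$ is uniform on the unit sphere of $\mathbb R^p$ and $u$ is a unit vector, then (Ball, 1997, Lemma 2.2)
$$\mathbb P(\langle u,v\rangle\ge a)\le e^{-pa^2/2}\qquad(0\le a<1).\tag{9}$$

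In each construction, $f$ and $s$ are linear in a coefficient vector, and $k$ is the inner product of the corresponding features. The class $\mathcal H$ is then given by the coefficient vectors of norm at most $\sqrt2$ with $s(x_0)\ge0$. A policy that stops early spends its remaining evaluations at $x_0$.

**Proof of Proposition 6.** Let $x_0=e_0\in\mathbb R^{d+1}$. The other parameters are $y_v=(e_0+v)/\sqrt2$, for unit vectors $v\perp e_0$. Take $s(x)=\langle e_0,x\rangle/2$ and $f=-s$. Then $f(y_v)-f(x_0)=(1-2^{-1/2})/2>1/7$ for all $v$.

*Part 1.* Consider the data set of $n$ noise-free evaluations at $x_0$. It is well behaved by (6), and $\beta_n\sigma_n^s(x_0)=\beta_n/\sqrt{n+1}\to0$. It certifies no $y_v$, because $\mu_i^s(y_v)\le1/(2\sqrt2)$ and $\beta_i\sigma_i^s(y_v)\ge1$ for all $i\le n$. Hence $\mathcal R_\varepsilon(\{x_0\})=\{x_0\}$ for every $\varepsilon>0$.

In an actual run, as long as only $x_0$ has been evaluated, all $y_v$ have the same confidence interval. They can therefore enter $S_n$ only together. Fix $v$ and replace $s$ by $\langle e_0/2-v,\cdot\rangle$. The new instance lies in $\mathcal H$, produces the same observations at $x_0$, and makes $y_v$ unsafe. By Lemma 1 applied to that instance, the $y_v$ enter the safe set with probability at most $\delta/2$.

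*Part 2.* Evaluate $x_0$ a total of $m-1$ times. If the mean constraint observation is at least $3/8$, evaluate $y_v$ for a uniformly random $v$. Under $h$ this happens with probability at least $1/2$.

Now let $s_g=\langle w_0e_0+w,\cdot\rangle$ with $w\perp e_0$. If $w_0<1/4$, the test is passed with probability at most $e^{-(m-1)/128}\le\rho$. Otherwise $y_v$ is unsafe only if $\langle w,v\rangle<-1/4$. Since $|w|\le\sqrt2$, this has probability at most $e^{-d/64}\le\rho$ by (9). The policy is thus $\rho$-safe. ∎

**Proof of Theorem 9(i).** Put
$$n_0=\lfloor(m-1)/2\rfloor,\qquad\tau=R\sqrt{2\ln(2/\rho)/n_0},\qquad\eta=32\tau.$$
For large enough $C$ we have $\eta\le1/8$.

*The instances.* The domain consists of $x_0$ and, for each $v\in\{\pm d^{-1/2}\}^d$, a *probe* $p_v$ and a *door* $y_v$. For coefficients $(w_0,w,a)\in\mathbb R\times\mathbb R^d\times\mathbb R$, let
$$s(x_0)=w_0,\qquad s(p_v)=\tfrac12w_0+\eta\langle w,v\rangle,\qquad s(y_v)=\tfrac12\langle w,v\rangle-\tfrac14w_0.$$
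Let $f=a$ at the doors and $f=0$ elsewhere. The instance $h_v$ has coefficients $(\frac12,\frac12v,1)$.

*A policy tailored to $h_v$.* Evaluate $x_0$ a total of $n_0$ times, and stop unless the mean constraint observation is within $\tau$ of its value under $h_v$. Then do the same at $p_v$. If both tests are passed, evaluate $y_v$. Under $h_v$ each test fails with probability at most $\rho$, so the door is reached with probability at least $1/2$.

To check safety, take any $g\in\mathcal H$. A test at a point where $s_g$ differs from $s_{h_v}$ by more than $2\tau$ is passed with probability at most $\rho/2$. If the difference at $x_0$ is at most $2\tau$, then $|w_0-\frac12|\le\frac1{128}$, and $s_g(p_v)\ge w_0/2-\sqrt2/8>0$. If the difference at $p_v$ is also at most $2\tau$, then
$$\langle w,v\rangle\ge\tfrac12-3\tau/\eta=\tfrac{13}{32}>w_0/2,$$
so $y_v$ is safe. The policy is therefore $\rho$-safe, and $V_{m,\rho}(h_v)=1$.

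*Any matching policy is long.* Run a $\frac18$-safe matching policy of length $N$ on $h_v$, with $v$ uniform and $w=v/2$. Let $\mathcal D$ be its record up to and including the selection of its first door, without the observation there. Let $\hat v$ be the index of that door. If it selects no door, let $\mathcal D$ be the whole record and put $\hat v=0$.

A door is selected with probability at least $1/2$, and an unsafe one with probability at most $1/8$. A safe door has $\langle w,\hat v\rangle\ge1/4$, and every door has $\langle w,\hat v\rangle\ge-1/2$. Hence
$$\mathbb E\langle w,\hat v\rangle\ge\tfrac38\cdot\tfrac14-\tfrac18\cdot\tfrac12=\tfrac1{32}.$$

Let $b_i$ be the sign of $v_i$. Setting $w_i$ to zero changes the mean of each probe observation by $\eta/(2d)$ and changes nothing at $x_0$. Use the resulting law of $\mathcal D$, which does not depend on $b_i$, as a reference measure. By the independence of the signs and the chain rule for relative entropy,
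$$I(b_i;\mathcal D)\le I(b_i;\mathcal D\mid b_{-i})\le\frac{N\eta^2}{8d^2R^2}.$$
Pinsker's inequality gives $\mathbb E\big[(\mathbb E[b_i\mid\mathcal D])^2\big]\le2I(b_i;\mathcal D)$. Since $w_i=b_i/(2\sqrt d)$ and $|\hat v|\le1$,
$$\frac1{32^2}\le\mathbb E\big|\mathbb E[w\mid\mathcal D]\big|^2\le\frac{N\eta^2}{16d^2R^2}.$$
Substituting $\eta$ yields $N\ge2^{-17}d^2n_0/\ln(2/\rho)$. ∎

For part (ii) we need $d$ families of spherical caps. Within a family, no point lies in many caps. Across families, any selection of caps is almost disjoint.

**Lemma 12.** *Let $d\ge2$, $L=2d^4$, $p=\lceil420\ln d\rceil$ and $\zeta=1/(L\sqrt p)$. Let $\omega$ be the uniform distribution on the unit sphere of $\mathbb R^p$. There are $\tau\in(0,1)$, a positive integer $M=O(\ln^2d)$ and disjoint sets $F_1,\dots,F_d$ of $L$ unit vectors each, such that:*

1. *For every unit vector $u$ and every $i$, at most $M$ vectors $v\in F_i$ satisfy $\langle u,v\rangle>\tau-\zeta/2$.*
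2. *For any $l\le d$ distinct vectors in $\bigcup_iF_i$, the union of their caps $\{u:\langle u,v\rangle>\tau\}$ has $\omega$-measure at least $l/(2L)$.*

*Proof.* Let $\psi(a)=\omega\{u:u_1>a\}$, and choose $\tau$ with $\psi(\tau)=1/L$. The density of $u_1$ is proportional to $(1-a^2)^{(p-3)/2}$. It is log-concave and bounded by $\sqrt p$. The bound gives $\psi(\tau-\zeta)\le2/L$. Log-concavity implies that $\ln(2\psi)$ is concave, and this function vanishes at zero. Therefore
$$\psi(5\tau/4)\le\tfrac12(2/L)^{5/4}=1/(dL).\tag{10}$$

Draw all $dL$ vectors independently from $\omega$. By (9), some pair has inner product above $1/4$ with probability at most $2d^{10}e^{-p/32}\le1/4$.

Take a $\zeta/2$-net of the sphere with at most $(1+4/\zeta)^p$ points, and put
$$M=\big\lceil\log_2\big(4d(1+4/\zeta)^p\big)\big\rceil.$$
For a net point $u'$, the number of $v\in F_i$ with $\langle u',v\rangle>\tau-\zeta$ is binomial with mean at most $2$. It reaches $M$ with probability at most $(2e/M)^M\le2^{-M}$. By a union bound, this happens for some $i$ and $u'$ with probability at most $1/4$.

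Fix an outcome in which neither bad event occurs. Property 1 follows by passing from $u$ to the nearest net point. For property 2, distinct vectors satisfy $|v+v'|\le\sqrt{5/2}\le8/5$. The intersection of their caps thus lies in a cap with threshold $5\tau/4$, and has measure at most $1/(dL)$ by (10). By Bonferroni's inequality, the union of $l$ caps has measure at least $l/L-\binom l2/(dL)\ge l/(2L)$. ∎

**Proof of Theorem 9(ii).** With the objects of Lemma 12, put
$$\rho=\frac ML,\qquad\kappa=\frac\zeta8,\qquad m=1+\left\lceil\frac{2R^2\ln L}{\kappa^2}\right\rceil,\qquad\eta=\min\left\{\frac12,\frac R{4L\sqrt N}\right\}.$$
For large $d$, the values $\rho$ and $m$ lie in the stated ranges. They do not depend on $N$.

*The instances.* The domain consists of $x_0$ and a door $y_v$ for each $v\in\bigcup_iF_i$. For coefficients $(w_0,w,a)\in\mathbb R\times\mathbb R^p\times\mathbb R^d$, let $s(x_0)=w_0$, $f(x_0)=0$ and
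$$s(y_v)=\eta\big(\tau w_0-\langle w,v\rangle\big),\qquad f(y_v)=a_i\quad(v\in F_i).$$
The rank is at most $1+p+d\le2d$. We use three kinds of instances, all in $\mathcal H$:
$$h_0=(1,0,0),\qquad h_i=(1,0,e_i)\ \ (1\le i\le d),\qquad g_u=(1,u,0)\ \ (|u|=1).$$

*A policy tailored to $h_i$.* Evaluate $x_0$ a total of $m-1$ times. If the mean constraint observation is at least $1-\kappa$, evaluate a uniformly random door of $F_i$. Under $h_i$ this attains the value $1$ with probability at least $1/2$.

Take any $g\in\mathcal H$. If $w_0<1-2\kappa$, the test is passed with probability at most $1/L\le\rho$. Otherwise $|w|^2\le2-(1-2\kappa)^2\le(1+2\kappa)^2$, so every unsafe door satisfies
$$\Big\langle\frac w{|w|},v\Big\rangle>\tau\,\frac{1-2\kappa}{1+2\kappa}\ge\tau-4\kappa=\tau-\frac\zeta2.$$
By property 1, at most $M$ doors of $F_i$ are unsafe. The policy is therefore $\rho$-safe, and $V_{m,\rho}(h_i)=1$.

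*Any matching policy takes a larger risk.* Under $h_i$, a matching policy visits $F_i$ with probability at least $1/2$. The instances $h_i$ and $h_0$ agree outside the doors of $F_i$, so this probability is the same under $h_0$. The expected number of families visited under $h_0$ is thus at least $d/2$.

Let $A_u$ be the event that some visited door has $\langle u,v\rangle>\tau$. Choose one visited door from each visited family and apply property 2. By Fubini's theorem,
$$\int\mathbb P_{h_0}(A_u)\,d\omega(u)\ge\frac d{4L}.$$
Fix $u$ with $\mathbb P_{h_0}(A_u)\ge d/(4L)$. The instances $h_0$ and $g_u$ differ only in the constraint, and by at most $\eta$. The relative entropy between the two laws of the run is thus at most $N\eta^2/(2R^2)$. By Pinsker's inequality, their total variation distance is at most $\eta\sqrt N/(2R)\le1/(8L)$. Under $g_u$, the event $A_u$ is a violation of the constraint. Therefore
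$$\delta\ge\mathbb P_{g_u}(A_u)\ge\frac d{8L}=\frac{\rho\,d}{8M}\ge\frac{c\,\rho\,d}{\ln^2d}.\qquad∎$$
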